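# Generic Finite Identifiability in Discrete Data With an Instrument and Unstructured Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Corrections for measurement error usually restrict how the errors arise. We show that causal structure among the true values can replace most of these restrictions. We consider discrete variables recorded through a single unknown channel, whose errors may be dependent and differential. We assume that the channel is linearly injective and is shared by sufficiently many generic levels of an instrument. Within each level, the true values have a positive distribution that follows a known causal graph, possibly with hidden confounders. For every such graph, we prove that the distribution of a variable is identified up to finitely many values if and only if confounding it with its children would remove an equality constraint. This can be checked in polynomial time. For positive channels and graphs whose equality constraints follow from conditional independences, we determine every rational parameter that is identified in this sense, and we find the required number of instrument levels to within a factor of four. Without hidden confounders, this gives a complete graphical criterion for causal effects.

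## 1 INTRODUCTION

Errors in a record rarely occur one variable at a time. A patient's true diagnosis affects how an exposure is recalled, and a careless respondent corrupts many answers at once. Most identification results exclude such errors by requiring measurements that are conditionally independent given the truth.

Finkelstein et al. [2021] avoid these requirements by computing bounds, using instruments and linear constraints on the error process. They leave open which graphical models are informative about which parameters, and how to handle mismeasured confounders.

We study these questions in the Markov chain $A\to X\to Y$ of their Figure 1(f). Here $X$ is the whole vector of true values, $Y$ is the whole record, and $A$ is an instrument, such as site or year, that affects the record only through the truth. If $X$ has no further structure, this model generally yields only bounds [Henry et al., 2014]. In a causal analysis, however, we have usually already assumed a graph for $X$. We ask which parameters that graph identifies when the channel from $X$ to $Y$ is injective but has *no* assumed structure.

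All of our results concern an instrument with many levels in general position, and identification up to finitely many values. Some such ambiguity is unavoidable, since the true values can be relabeled. It disappears under a sufficiently small bound on the error rate.

In Section 2, we reduce the problem to the linear symmetries of the graphical model. Our main result (Section 3) decides, for every hidden variable graph and all finite state spaces, which variables have an identified distribution. In some graphs, identification holds although there is no conditional independence at all. In Section 4, we describe all identified rational parameters when the channel is positive and the graph's equality constraints follow from conditional independences. In Section 5, we apply this to causal effects in graphs without hidden variables, allowing treatments, outcomes and confounders to be corrupted together. Proofs are in the supplementary material.

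## 2 MEASUREMENT ERROR AND THE SYMMETRY FORMULATION

Let $X=(X_v)_{v\in V}$, where $X_v$ has a known number $k_v\ge2$ of levels. Let $\mathcal X$ be the joint state space and $n=|\mathcal X|$. Let $\mathcal G$ be a Bayesian network on $V$ and some hidden variables of unrestricted cardinality. We may take these to be parentless, with finite state spaces of bounded size [Evans, 2016, Rosset et al., 2018].

Let $\mathcal M$ be the set of strictly positive laws of $X$ that $\mathcal G$ can generate. Its Zariski closure $\mathcal V\subseteq\mathbb C^{\mathcal X}$ is the set of vectors satisfying all its polynomial equality constraints. The set $\mathcal M$ is semialgebraic and $\mathcal V$ is irreducible.

We observe $A\in\{1,\dots,N\}$ and a record $Y$, which may take values in any measurable space. We assume throughout:

**(A1) Shared errors:** $Y\perp A\mid X$.

**(A2) Injectivity:** the $n$ laws $P(Y\mid X=x)$ are linearly independent.

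**(A3) Causal structure:** $P_a=P(X\mid A=a)$ belongs to $\mathcal M$ for every $a$.

Write $M$ for the **channel** $P(Y\mid X)$, so that the data determine $MP_1,\dots,MP_N$. We call $M$ **positive** if $Y$ is finite and every entry of $M$ is positive. An **explanation** of the data is any channel $M'$ together with laws $P'_a\in\mathcal M$ such that $M'P'_a=MP_a$ for all $a$.

A **parameter** $\eta$ is a real rational function on $\mathcal V$, possibly vector valued, that is defined at all its positive points. Marginals, conditional probabilities and causal identification formulas are examples. The **identified set** of $\eta(P_a)$ consists of the values $\eta(P'_a)$ over all explanations. If it is finite, $\eta(P_a)$ is **finitely identified**.

A statement holds **generically** if it holds for all $(P_1,\dots,P_N)$ outside a proper algebraic subset of $\mathcal V^N$. This subset may depend on $\eta$ but not on $M$.

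Let $H$ be the algebraic group of invertible $n\times n$ matrices $g$ with unit column sums and $g\mathcal V=\mathcal V$. Let $H^0$ be its identity component.

**Proposition 1.** *If $N\ge n^2$, the following hold generically.*

*(a) Every explanation has the form $M'=Mg^{-1}$, $P'_a=gP_a$ with $g\in H$.*

*(b) Every $H^0$-invariant parameter is finitely identified.*

*(c) There is an $\epsilon_0>0$, depending only on $\mathcal V$, such that these parameters are point identified if $Y$ takes values in $\mathcal X$ and it is known that $P(Y=x\mid X=x)\ge1-\epsilon_0$ for all $x$.*

The difficulty is to find the invariants of $H^0$. Its elements need not respect the division of $X$ into variables.

## 3 IDENTIFIED VARIABLES

Let $G$ be the graph on $V$ with the directed edges of $\mathcal G$ and an edge $u\leftrightarrow w$ whenever $u$ and $w$ share a hidden parent. Fix a topological order. A nonempty set $C$ is **connected** if the bidirected edges within it connect it. The **districts** of a set are its maximal connected subsets. A **sink** of $C$ is a member with no child in $C$. Write $\bar C=C\cup Pa(C)$.

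**Definition 3.1** (Dense set). A set $S$ is **dense** if some connected set $C$ satisfies $\mathrm{sinks}(C)\subseteq S\subseteq\bar C$. We call $C$ a **witness** for $S$.

These are the parameterizing sets of Evans [2018], who proved that

$$\dim\mathcal V=\sum_{S\text{ dense}}\ \prod_{u\in S}(k_u-1).\tag{1}$$

Adding edges therefore enlarges $\mathcal V$ exactly when it creates a dense set.

**Definition 3.2** (Rigid variable). Let $G^v$ be $G$ with an edge $v\leftrightarrow w$ added for each child $w$ of $v$. The variable $v$ is **rigid** if some set is dense in $G^v$ but not in $G$.

**Proposition 2.** *A variable $v$ is rigid if and only if some pair is dense in $G^v$ but not in $G$. Rigidity is decidable in polynomial time.*

**Theorem 1.** *Assume (A1)–(A3) and $N\ge n^2$. For every graph and all cardinalities $k_u\ge2$, the following hold generically.*

*(a) If $v$ is rigid, then $P_a(X_v)$ is $H^0$-invariant, and hence finitely identified.*

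*(b) Otherwise, the identified set of $P_a(X_v)$ contains a nonempty open subset of the simplex.*

The explanations used for (b) differ from the true channel only by nondifferential misclassification of $X_v$. Thus a variable whose distribution cannot be disturbed by this simplest kind of error cannot be continuously disturbed by any kind.

In the chain $1\to2\to3$, only variable 2 is rigid. The graph $1\to2\to3\to4$ with $1\to3$ and $2\leftrightarrow4$ implies no conditional independence. Its only equality constraint is the Verma constraint that

$$\sum_{x_2}P(x_2\mid x_1)P(x_4\mid x_1,x_2,x_3)$$

does not depend on $x_1$. This makes variables 1, 2 and 3 rigid, because $\{1,4\}$ is dense in each of $G^1$, $G^2$ and $G^3$.

The proof of (a) makes one level of $X_v$ rare. Mechanisms can then change substantially at that level while the joint law barely moves. A linear symmetry must be compatible with all these nearby laws, and we show that this prevents it from moving probability into the rare level.

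## 4 JOINT PARAMETERS

A set $R$ is **ancestral** if $\bar R=R$. Its **moral graph** $G_R^m$ joins two vertices when both lie in $\bar D$ for some district $D$ of $R$. For positive laws, the conditional independences implied by $\mathcal G$ are equivalent to the following [Richardson, 2003]:

$$X_b\perp X_c\mid X_{R\setminus\{b,c\}}\quad\text{for $R$ ancestral and $b,c$ nonadjacent in }G_R^m.\tag{2}$$

We call $\mathcal G$ **ordinary** if every positive law satisfying (2) belongs to $\mathcal V$, that is, if it has no further equality constraints. Graphs without hidden variables are ordinary.

**Definition 4.1** (Loose set). A nonempty set $J$ is **loose** if, for every ancestral $R\supseteq J$, the members of $J$ and all their neighbors form a clique in $G_R^m$. Let $\mathcal B$ be the family of sets that contain no loose set.

**Theorem 2.** *Assume (A1)–(A3) and $N\ge n^2$. The following hold generically.*

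*(a) In every graph, $P_a(X_B)$ is $H^0$-invariant and finitely identified for each $B\in\mathcal B$.*

*(b) Suppose $\mathcal G$ is ordinary and $M$ is positive. Then $P_a(X_B)$ is finitely identified if and only if $B\in\mathcal B$. Any parameter is finitely identified if and only if, on $\mathcal V$, it is a rational function of the margins $P(X_B)$, $B\in\mathcal B$.*

Two variables can be identified while their association is not. Take chains $1\to2\to3$ and $4\to5\to6$, and confound each vertex of the first with each vertex of the second. Every set meeting both chains is dense. By (1), the only equality constraints are the two marginal Markov properties, so the graph is ordinary. Variables 2 and 5 are rigid, but $\{2,5\}$ is loose.

For ordinary graphs, far fewer instrument levels suffice.

**Proposition 3.** *If $\mathcal G$ is ordinary, then $N\ge4n$ may replace $N\ge n^2$ in Proposition 1 and Theorems 1 and 2. In any graph, if $N\le n$ and $M$ is positive, each nonconstant parameter generically fails to be finitely identified.*

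## 5 CAUSAL PARAMETERS

In this section, $\mathcal G$ has no hidden variables, $M$ is positive and $N\ge4n$. All statements are generic. Confounders are members of $V$ and may be mismeasured along with everything else.

**Corollary 1.** *The joint law of the rigid variables is finitely identified. A parameter is finitely identified if and only if it is a rational function of this law.*

Let $T$ and $Z$ be disjoint sets of treatments and outcomes. Let $F$ consist of $Z$ and its ancestors in the graph with $T$ deleted. Treatments without a child in $F$ do not affect the interventional law of $X_Z$, so we drop them from $T$.

**Corollary 2.** *The kernel $P_a(X_Z\mid do(X_T))$ is finitely identified if and only if:*

*(i) every variable in $T\cup Z$ is rigid; and*

*(ii) for every edge $t\to y$ with $t\in T$ and $y\in F$, every common parent of $t$ and $y$ is rigid.*

For example, let $t\to z$ be confounded by $u$. Add a cause $w\to t$ of the treatment and a consequence $z\to s$ of the outcome. Then $u$, $t$ and $z$ are rigid. The average treatment effect is finitely identified even if the error in each of the five recorded values depends on all five true values and on the other errors.

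## 6 RELATED WORK

Henry et al. [2014] characterize the identified set for mixtures whose weights, but not components, vary with a covariate. This is our model without the graph, and the reduction to an invertible change of weights follows theirs. Finkelstein et al. [2021] also treat confounding between the truth and its measurement. Such confounding can violate (A1), so their bounds apply in settings where our results do not.

Sharing error rates across populations goes back to Hui and Walter [1980]. Their result, like those of Hu [2008], Allman et al. [2009], Kuroki and Pearl [2014] and Guo et al. [2026], uses separate proxies with conditional independence properties. Work on learning graphs under measurement error assumes a separate noise source for each variable [Zhang et al., 2017, Katiyar et al., 2021, Yang et al., 2022]. We assume no factorization of the channel.

The closest analogue is representation learning with auxiliary variables [Hyvärinen et al., 2019]. In particular, Zhang et al. [2024] use many distributions to recover continuous variables from a deterministic invertible mixing, up to ambiguities described by neighborhoods in a Markov network. Our channel is stochastic, and we use constraints on margins and Verma constraints that a Markov network does not express.

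Linear symmetry groups of Gaussian graphical models were studied by Draisma et al. [2013]. Without hidden variables, non-rigid variables are closely related to the removable variables of Mokhtarian et al. [2021]. Dense pairs, and the two edge operations in our proof of Proposition 2, come from Shpitser et al. [2018]. Lemma 1 adapts the parity constructions of Evans [2018, 2021].

## 7 DISCUSSION

Equality constraints are normally used to test a causal model or to improve efficiency. Given a sufficiently varied instrument and a shared injective channel, they also correct for errors of unrestricted form.

Several limitations remain. For graphs with Verma constraints, our criterion is complete for single variables but only sufficient for joint margins. The threshold $\epsilon_0$ is not explicit, and we have not studied estimation. Finally, the number of instrument levels grows with the joint state space. Proposition 3 shows that this cost cannot be avoided without further assumptions.

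---

# SUPPLEMENTARY MATERIAL

## S1 PRELIMINARIES

**Factors.** For $R\subseteq V$, let $K_R(x)=P(x_R\mid do(x_{V\setminus R}))$. Then $K_V=P$, and $K_R$ depends only on $x_{\bar R}$. We use two identities of Tian and Pearl [2002].

**(F1)** If $R'\subseteq R$ and $Pa(R')\cap R\subseteq R'$, then $K_{R'}=\sum_{x_{R\setminus R'}}K_R$.

**(F2)** If $U$ is a union of districts of $R$, then

$$K_R=K_UK_{R\setminus U},\qquad K_U=\prod_{w\in U}K_{R_{\le w}}/K_{R_{<w}}.$$

Factors reached from $V$ by these rules are rational functions of $P$. Their identities, including their independence of particular coordinates, extend to $\mathcal V$ near each point of $\mathcal M$.

**Reduction.** Given a nonempty set $S$, let $c=\max S$. Start from $R=V$ and alternate two steps until nothing changes:

1. Sum out the vertices with no directed path within $R$ to $S\cap R$, allowing paths of length zero.
2. Discard all districts of $R$ except the one containing $c$.

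No member of $S$ is summed out. The final set $R_*$ is connected, has its sinks in $S$, and has largest element $c$. Every witness for $S$ contains $c$ and survives both steps. Hence $S$ is dense exactly when $S\subseteq\bar R_*$.

If the reduction is run from a set $R_0$, then (F1) and (F2) give

$$K_{R_*}=\sum_{x_W}K_{R_0}/\kappa.\tag{3}$$

Here $W$ is the set summed out, and $\kappa$ is the product of the factors $K_U$ of the discarded sets. The sums can be collected because no factor depends on a vertex summed out earlier.

**A family of laws.** For a product law $q=\prod_uq_u$ and functions $s_u(x_u)$, write $q_R=\prod_{u\in R}q_u$ and $\chi_B=\prod_{u\in B}s_u$.

**Lemma 1.** *Let $q$ be a positive product law, and let each $s_u$ be nowhere zero with mean zero under $q_u$. Let $C_1,\dots,C_m$ be disjoint witnesses for $B_1,\dots,B_m$. For small $t_j$, the model has a member with*

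$$K_R=q_R\prod_{j:\,C_j\subseteq R}(1+t_j\chi_{B_j})\quad\text{for every }R.$$

*The permitted size of the $t_j$ depends only on bounds for the $|s_u|$, and for the $1/|s_u|$ with $u\in C_j\setminus B_j$.*

*Proof.* Write $\chi_{B_j}=\prod_{w\in C_j}s_w\,m_w(x_{Pa(w)})$. To do so, assign the factor $1/s_u$ to a child in $C_j$ of each $u\in C_j\setminus B_j$, and the factor $s_u$ to a child in $C_j$ of each $u\in B_j\setminus C_j$.

Choose a bidirected spanning tree of $C_j$. For each tree edge $e$, store an independent uniform sign $\sigma_e$ in a corresponding hidden variable. Give $w\in C_j$ the conditional law

$$q_w\Big(1+\lambda_ws_wm_w\prod_{e\ni w}\sigma_e\Big),\qquad \prod_{w\in C_j}\lambda_w=t_j,$$

with all $\lambda_w$ small. Give every other vertex $w$ the law $q_w$. Expand the product over $R$ and average over the signs. A term survives only if, in each $C_j$, it uses the perturbation at all vertices or at none. ∎

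**Rare levels.** Fix $v$ and a level $i$. A **test point** is a product law $q$ with $q_v(i)=0$ and all other marginal probabilities positive. It comes with nowhere zero, mean zero functions $s_u$, $u\ne v$, such that $\chi_{V\setminus v}$ is injective. Every subproduct is then injective as well.

To construct one, choose the $s_u$ with generic values of both signs, and then choose the $q_u$ to center them. Recentering shows that all nearby product laws with $q_v(i)=0$ are also test points. Test points therefore span the vectors supported on $\{x_v\ne i\}$.

For $0<\epsilon<1$, let $q^\epsilon$ be $q$ with $q_v$ replaced by $(1-\epsilon)q_v+\epsilon\,\mathbb I(x_v=i)$. Put $s_v=\mathbb I(x_v=i)-\epsilon$, and write $\mathbb E^\epsilon$ for expectation under $q^\epsilon$.

Apply Lemma 1 to $q^\epsilon$, with $v\in B_j$ for every $j$. The permitted size of the $t_j$ does not depend on $\epsilon$. Since $q_v^\epsilon s_v\to0$, **the resulting law tends to $q$ as $\epsilon\to0$, for every fixed choice of the $t_j$.**

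**Infinitesimal symmetries.** Let $\mathfrak h$ be the Lie algebra of $H$. We regard functions on $\mathcal X$ as row vectors, so $1\xi=0$ for all $\xi\in\mathfrak h$. The margin $P(X_B)$ is $H^0$-invariant if $f\xi=0$ for all $\xi\in\mathfrak h$ and all functions $f$ of $x_B$. Given $\xi$, we write $\delta$ for the derivative at $\lambda=0$ along the curve $e^{\lambda\xi}P$, which lies in $\mathcal V$.

## S2 PROOF OF PROPOSITION 1

Product laws span $\mathbb R^{\mathcal X}$, so generic $P_1,\dots,P_N$ do too. In any explanation, the span of the $n$ columns of $M'$ therefore contains that of $M$. By (A2), $M=M'g$ for an invertible real $g$ with unit column sums, and $P'_a=gP_a$.

Let $d=\dim\mathcal V$. If $g\notin H$, irreducibility gives $\dim(\mathcal V\cap g^{-1}\mathcal V)\le d-1$. The tuples in $\mathcal V^N$ that some such $g$ maps into $\mathcal V^N$ thus form a constructible set of dimension at most

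$$n(n-1)+N(d-1)<Nd.$$

This proves (a). Part (b) follows because $H/H^0$ is finite. For (c), note that $g=M'^{-1}M$ tends uniformly to the identity as $\epsilon_0\to0$, and that $H^0$ is open in $H$. ∎

The boundary of $\mathcal M$ relative to the real points of $\mathcal V$ has dimension less than $d$. We may therefore also assume from now on that every real point of $\mathcal V$ sufficiently near some $P_a$ belongs to $\mathcal M$.

## S3 PROOF OF PROPOSITION 2

We show that if $G\subseteq G^+$ have the same dense pairs, they have the same dense sets. The reduction then gives a polynomial time test.

Two operations preserve the dense sets of a graph:

1. Add $u\to y$ if $u\in\bar C\setminus\{y\}$ for a connected $C$ whose only sink is $y$.
2. Add $u\leftrightarrow y$ if $u$ and $y$ lie in a connected $C$ with no sink outside $\{u,y\}$.

In either case, the union of $C$ with a witness that uses the new edge is a witness in the old graph. In a graph closed under both operations, every dense pair is adjacent.

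Close $G^+$ under these operations. Then enlarge $G$ to a maximal subgraph of $G^+$ with the same dense sets as $G$. This graph is also closed, so the two graphs have the same adjacencies.

Suppose some edge of $G^+$ is missing from $G$. Let $y$ be the largest endpoint of any missing edge, and put

$$L=\{u:\ u\to y\text{ and }u\leftrightarrow y\text{ in }G^+\}.$$

Every missing edge at $y$ joins it to $L$, and every member of $L$ is adjacent to $y$ in $G$. For $w\notin L\cup\{y\}$ and $u\in L$, closure of $G^+$ now gives two implications in $G$:

$$w\to u\ \Rightarrow\ w\to y,\qquad w\leftrightarrow u\ \Rightarrow\ w\leftrightarrow y.$$

Add all missing edges at $y$, and let $C$ witness $S$ in the new graph. If $y\notin C$, it is already a witness in $G$. Otherwise consider

$$C_0=(C\setminus L)\cup\{u\in S\cap L:\ u\leftrightarrow y\text{ in }G\}.$$

The second implication shows that $C_0$ is connected in $G$. The first shows that any vertex outside $L$ with a child in $C$ has a child in $C_0$. Hence the sinks of $C_0$ lie in $S$, and $S\setminus L\subseteq\bar C_0$. Each member of $S\cap L$ lies in $C_0$ or is a parent of $y$. So $C_0$ witnesses $S$ in $G$, contradicting maximality. ∎

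## S4 PROOF OF THEOREM 1

### S4.1 RIGID VARIABLES

Fix $\xi\in\mathfrak h$, a level $i$ and a test point $q$. We will prove that

$$\sum_{x:\,x_v=i}(\xi q)(x)=0.\tag{4}$$

By the spanning property of test points, the function $\mathbb I(x_v=i)\xi$ is then supported on $\{x_v=i\}$. As $i$ varies, these functions have disjoint supports and sum to $1\xi=0$. Each must vanish, which proves (a).

**Step 1: a family converging to $q$.** Let $S$ be dense in $G^v$ but not in $G$, and let $c=\max S$. Let $C$ be the final set in the reduction of $S$ in $G^v$. It is not connected in $G$. Hence it contains $v$ and a child of $v$, and each of its districts in $G$ contains $v$ or a child of $v$.

Let $D$ be the district of $C$ containing $c$. Let $D_1,\dots,D_r$ be the others and $E$ their union, numbered so that $y=\max E$ lies in $D_1$. Then $v\in\bar D$, $v\in\bar D_j$ for every $j$, and $c\notin\bar E$. Put

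$$B=(\bar D\cap\bar E)\cup(S\setminus\bar E).$$

We have $v\in B\subseteq\bar D$. A sink of $D$ either has a child in $E$ or belongs to $S$, and in both cases it belongs to $B$. Thus $D$ witnesses $B$. For small $\tau$ and $t$, Lemma 1 gives laws

$$P=q^\epsilon(1+\tau\chi_B)\,\Pi,\qquad \Pi=\prod_{j=1}^r(1+t_j\chi_{\bar D_j}),$$

which tend to $q$ as $\epsilon\to0$. All derivatives below are taken at these laws. Write $h_R=\delta K_R/K_R$.

**Step 2: $\delta K_C$ has a limit independent of $\tau$ and $t$.** A set $U$ discarded during the reduction in $G^v$ contains neither $v$ nor a child of $v$. Hence $K_U$ does not depend on $x_v$, and we may evaluate its formula (F2) at a fixed level $x_v\ne i$.

With this convention, induction along the reduction shows that no denominator vanishes at $q$, and that each $K_R$ takes the value $q_R$ there. So (3) expresses $K_C=\sum_{x_W}P/\kappa$ as a function of $P$ that is smooth near $q$. Since $\delta P=\xi P\to\xi q$, it follows that $\delta K_C$ tends to a limit $\Delta$ that does not depend on $\tau$ or $t$.

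The law $q$ vanishes on $\{x_v=i\}$, so the derivative of $\kappa$ contributes nothing there. On that set,

$$\Delta=\sum_{x_W}\xi q\,/\,q_{V\setminus(C\cup W)}.$$

Therefore

$$\sum_{x:\,x_v=i}(\xi q)(x)=\sum_{x:\,x_v=i}q_{V\setminus C}\,\Delta.\tag{5}$$

**Step 3: differentiating a constraint.** Continue the reduction from $C$, now in $G$. Its first change is to discard $E$. If $S\not\subseteq\bar D$, stop there. Otherwise run it to the end.

Let $R_*$ be the last set, $W'$ the set summed out, and $\kappa'$ the product of the factors discarded after $E$. In either case some $b\in S$ lies outside $\bar R_*$, because $S$ is not dense in $G$. The following identity then holds throughout the model:

$$\sum_x\chi_S\,q^\epsilon_{V\setminus(R_*\cup W')}\,\frac{K_C}{K_E\,\kappa'}=0.$$

Indeed, summing the ratio over $x_{W'}$ gives $K_{R_*}$. This does not depend on $x_b$, and $s_b$ has mean zero.

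At our laws, $K_C=q^\epsilon_C(1+\tau\chi_B)\Pi$, $K_E=q^\epsilon_E\Pi$ and $\kappa'=q^\epsilon_{D\setminus(R_*\cup W')}$. Differentiate the identity with its weights held fixed. Writing $h'=\delta\kappa'/\kappa'$, we get

$$\sum_x\chi_S\,q^\epsilon_{V\setminus C}\,\frac{\delta K_C}{\Pi}=\mathbb E^\epsilon\big[\chi_S(1+\tau\chi_B)(h_E+h')\big].\tag{6}$$

We simplify the right side in three ways.

- Neither $h_E$ nor $h'$ depends on $x_c$. Hence $\mathbb E^\epsilon[\chi_S(h_E+h')]=0$.
- We have $\mathbb E^\epsilon[\chi_S\chi_Bh']=0$. If we stopped at $D$, then $h'=0$. Otherwise $S\subseteq\bar D$, so $D$ has a sink $u\notin S$, since it is not a witness for $S$. This vertex is summed out in the next step, so $h'$ does not depend on $x_u$. As $u\in B\setminus S$, the expectation vanishes.
- The function $h_E$ depends only on $x_{\bar E}$, and
$$\chi_S\chi_B=\psi\,\chi_{S\setminus\bar E}^2,\qquad \psi=\chi_{\bar D\cap\bar E}\,\chi_{S\cap\bar E}.$$

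The right side of (6) is thus $\tau\gamma\,\mathbb E^\epsilon[\psi h_E]$, where $\gamma=\mathbb E^\epsilon[\chi_{S\setminus\bar E}^2]$. The constant $\gamma$ is positive, and it does not depend on $\epsilon$ because $v\in\bar E$.

By Step 2, the left side of (6) has a limit independent of $\tau$. Taking $\tau=0$ shows that this limit is zero. For fixed small $\tau\ne0$ and every small $t$, we conclude that

$$\lim_{\epsilon\to0}\mathbb E^\epsilon[\psi h_E]=0.\tag{7}$$

**Step 4: isolating the rare level.** By (F2),

$$h_E=\sum_{w\in E}(h_{C_{\le w}}-h_{C_{<w}}).$$

Each initial segment $I$ of $C$ that occurs here omits $c$. Hence $K_I=q_I^\epsilon\Pi_I$, where $\Pi_I$ retains the factors of $\Pi$ with $D_j\subseteq I$. Also $\delta K_I=\sum_{x_{C\setminus I}}\delta K_C$. By Step 2, each term

$$\mathbb E^\epsilon[\psi h_I]=\sum_x\psi\,q^\epsilon_{V\setminus I}\,\delta K_I/\Pi_I$$

has a limit that depends on $t$ only through $\Pi_I$. Only the term $I=C_{\le y}$ can involve $t_1$, and for it $\Pi_I=\Pi$. By (7), its limit must nevertheless be independent of $t_1$.

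In the limit, $\psi$ vanishes off $\{x_v=i\}$. On that set it becomes a nowhere zero function $\psi_0$ of $x_{\bar E\setminus v}$. Let $\mu(x_{\bar E\setminus v})$ be obtained from $q_{V\setminus C}\Delta$ by setting $x_v=i$ and summing over $x_{V\setminus\bar E}$. No vertex of $\bar E$ comes after $y$, so the limit in question is

$$\sum_{x_{\bar E\setminus v}}\frac{\psi_0\,\mu}{\prod_j(1+t_j\phi_j)},\qquad \phi_j=\chi_{\bar D_j\setminus v}.$$

Expanding in $t$ shows that $\psi_0\mu$ is orthogonal to $\phi_1$ times every polynomial in $\phi_1,\dots,\phi_r$. The $\phi_j$ jointly separate points, so these polynomials give all functions of $x_{\bar E\setminus v}$. Since $\phi_1$ and $\psi_0$ are nowhere zero, $\mu=0$. Equation (5) now gives (4). ∎

### S4.2 NON-RIGID VARIABLES

Form $\mathcal G^+$ by giving each child of $v$ all the parents of $v$, including the hidden ones, and by adding a hidden parent common to $v$ and its children.

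A witness in the new graph that contains no child of $v$ uses no new edge. If it contains a child, adding $v$ to it gives a witness in $G^v$. Since $v$ is not rigid, $\mathcal G^+$ has no new dense sets. By (1) and irreducibility, its model has Zariski closure $\mathcal V$.

Let $g$ be an invertible stochastic matrix acting on $X_v$ alone. If $P\in\mathcal M$, then $\mathcal G^+$ can generate $gP$. To see this, place the private randomness of $v$ in the new hidden variable. Each child can then compute the original value of $X_v$, while $v$ outputs a noisy copy. Hence $g\in H$.

For $g$ near the identity, the channel $Mg$ and the laws $g^{-1}P_a$ form an explanation. These matrices contain a nonempty open subset of the $k_v\times k_v$ matrices with unit column sums. The margins $g^{-1}P_a(X_v)$ therefore contain an open subset of the simplex. ∎

## S5 PROOFS FOR SECTION 4

**Proof of Theorem 2(a).** Fix $\xi\in\mathfrak h$. We show by induction on $|B|$ that $f\xi=0$ for every function $f$ of $x_B$, $B\in\mathcal B$. This holds for the empty set.

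A nonempty $B\in\mathcal B$ is not loose. Choose an ancestral $R\supseteq B$ in which $B$ and its neighbors do not form a clique. By (F1) and (F2), $\delta P(x_R)/P(x_R)$ is a sum of functions on cliques of $G_R^m$, at every $P\in\mathcal M$.

*Case 1: $B$ is not a clique.* Let $q$ be any positive product law, and let $f_u$ be a function of $x_u$ for each $u\in B$. No clique contains $B$, so

$$\sum_x(\xi q)(x)\prod_{u\in B}\big(f_u-\mathbb E_qf_u\big)=0.$$

Expand the product. By induction, the terms involving proper subsets of $B$ vanish. Thus $(\prod_uf_u)\xi q=0$ for all such $q$, and the claim follows by linearity.

*Case 2: $B$ is a clique.* Some $v\in B$ then has two nonadjacent neighbors $b$ and $c$. Otherwise all members of $B$ would have the same closed neighborhood, and it would be a clique. Choose districts $D_1,D_2$ of $R$ with $b,v\in\bar D_1$ and $c,v\in\bar D_2$. Then $c\notin\bar D_1$ and $b\notin\bar D_2$.

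Fix a level $i$ and a test point $q$, and use the laws

$$P=q^\epsilon(1+t_1\chi_{\bar D_1})(1+t_2\chi_{\bar D_2}).$$

On $\{x_v=i\}$,

$$\epsilon\,\frac{\delta P(x_R)}{P(x_R)}\longrightarrow\frac{\beta}{(1+t_1\phi_1)(1+t_2\phi_2)}.$$

Here $\phi_j=\chi_{\bar D_j\setminus v}$, and $\beta$ is the $R$-margin of $\xi q$ at $x_v=i$, divided by $q_{R\setminus v}$.

Every mixed difference of this limit in $x_b$ and $x_c$ vanishes. In such a difference, $\phi_1$ takes two distinct values according to $x_b$, and $\phi_2$ takes two distinct values according to $x_c$. The four reciprocals are therefore linearly independent functions of $(t_1,t_2)$, and so $\beta=0$.

It follows that, for each function $f$ of $x_{B\setminus v}$, the function $(f\,\mathbb I(x_v=i))\xi$ is supported on $\{x_v=i\}$. By induction these functions sum over $i$ to $f\xi=0$, so each is zero. ∎

**Proof of Theorem 2(b).** Rational functions of the margins in $\mathcal B$ are $H^0$-invariant by (a), and so are finitely identified.

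For the converse, let $\mathcal Z_J$ be the span of the operators $\bigotimes_{u\in J}\zeta_u$, where each $\zeta_u$ has zero column sums. These operators act as the identity outside $J$. We claim that

$$(I+\zeta)\mathcal V\subseteq\mathcal V\quad\text{for $J$ loose and }\zeta\in\mathcal Z_J.\tag{8}$$

Take $P\in\mathcal M$, a small real $\zeta$, and an ancestral set $R$. If $J\not\subseteq R$, the $R$-margin is unchanged. Otherwise, collect the factors $K_D$ of $P(x_R)$ for which $\bar D$ meets $J$. Their product is a function on one clique of $G_R^m$, because $J$ is loose. The operator $I+\zeta$ acts only on this function, so the new margin still factorizes over cliques.

Thus $(I+\zeta)P$ is a positive law satisfying (2). It belongs to $\mathcal V$ because $\mathcal G$ is ordinary. Zariski density gives (8).

Suppose that $\eta$ is not invariant under the operators in (8). Then, for some loose $J$ and generic $P_a$, the rational function $\zeta\mapsto\eta((I+\zeta)P_a)$ is nonconstant on $\mathcal Z_J$. Since $M$ is positive, every small real $\zeta$ gives an explanation with channel $M(I+\zeta)^{-1}$. The identified set is therefore infinite. This applies in particular to $P(X_B)$ when $B$ contains a loose set.

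Now suppose that $\eta$ is invariant under (8) for each minimal loose set $J$. Let $\pi_J\in\mathcal Z_J$ be the product of the centering operators $I-\mathbf 1\mathbf 1^\top/k_u$ for $u\in J$. Put

$$\pi=\prod_{J\text{ minimal loose}}(I-\pi_J).$$

Each factor preserves $\mathcal V$ and fixes the uniform law. Hence $\eta=\eta\circ\pi$ near that law, and so as rational functions on $\mathcal V$.

In the analysis of variance decomposition of $\mathbb R^{\mathcal X}$, the operator $\pi$ retains exactly the interactions indexed by $B\in\mathcal B$. Each of these is a linear function of the $B$-margin. So $\eta$ is a rational function of those margins. ∎

**Proof of Proposition 3.** The independences (2) are expressed by $2\times2$ minors of margins. After substituting $gP$ for $P$, each minor has the form $\ell_1\ell_2-\ell_3\ell_4$ with linear forms $\ell_j$. Such quadrics form a family of dimension less than $4n$.

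The dimension count in S2 now shows that, for generic $P_1,\dots,P_N$ with $N\ge4n$, any such quadric that vanishes at every $P_a$ vanishes on $\mathcal V$. For any explanation $g$, the minors therefore vanish on $g\mathcal V$.

If $P\in\mathcal M$ is near $P_1$, then $gP$ is positive and satisfies (2), so $gP\in\mathcal V$. These $P$ are Zariski dense in $\mathcal V$, and hence $g\in H$. This is Proposition 1(a), which was the only use of $N\ge n^2$.

If $N\le n$, generic $P_1,\dots,P_N$ are linearly independent. Any nearby laws $P'_a\in\mathcal M$ then equal $gP_a$ for one matrix $g$ near the identity with unit column sums. For positive $M$, the matrix $Mg^{-1}$ is a channel. A nonconstant parameter thus has an infinite identified set. ∎

## S6 PROOFS FOR SECTION 5

**Proof of Corollary 1.** By Theorems 1(b) and 2(a), every non-rigid variable forms a loose singleton.

Conversely, let $J$ be loose and $u=\max J$. Every initial segment $R$ of the topological order that contains $u$ also contains $J$. So $u$ and its neighbors form a clique in $G_R^m$. As in the proof of (8), noise on $X_u$ preserves the clique factorization of every initial segment. These factorizations make each variable independent of its other predecessors given its parents. The noise therefore preserves $\mathcal M$, and Theorem 1(a) shows that $u$ is not rigid.

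Thus the minimal loose sets are the non-rigid singletons, and Theorem 2 applies. ∎

**Proof of Corollary 2.** By the proofs of Theorem 2(b) and Corollary 1, the kernel is finitely identified exactly when it is invariant under $I+\mathcal Z_{\{v\}}$ for every non-rigid $v$.

These operators include the permutations of the levels of $X_v$. If $v\in T\cup Z$, invariance would make the kernel constant in its argument $x_v$ throughout the model. This is false for an outcome. It is also false for a treatment, which has a directed path to $Z$ avoiding the other treatments. So (i) is necessary.

Now let $v\notin T\cup Z$ be non-rigid. Invariance means that the kernel depends only on $P(X_{V\setminus v})$. Indeed, the operators preserve this margin, and one of them replaces $X_v$ by an independent uniform variable.

Suppose that $v$ is not a common parent of the kind in (ii). Treat $v$ as hidden, so that $Ch(v)$ is a district and all other districts are singletons. Any parent in $Ch(v)$ of a member of $F\cap Ch(v)$ lies in $F\cup T$, and by assumption it is not in $T$. By (F1) and (F2), $K_{F\cap Ch(v)}$ is therefore a function of $P(X_{V\setminus v})$. So is the kernel, which equals

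$$\sum_{x_{F\setminus(Z\cup\{v\})}}K_{F\cap Ch(v)}\prod_{w\in F\setminus(Ch(v)\cup\{v\})}K_{\{w\}}.$$

Finally, suppose that $v$ is a parent of both ends of an edge $t\to y$ with $t\in T$ and $y\in F$. Choose a directed path in $F$ from $y$ to some $z\in Z$. Take uniform $q$, nonzero centered functions $s_u$, and a small $\lambda>0$. Give each vertex $w$ after $y$ on the path the conditional law $q_w(1+\lambda s_ws_{w'})$, where $w'$ is its predecessor on the path.

In one model, give $t$ and $y$ the laws $q_t(1+\lambda s_ts_v)$ and $q_y(1+\lambda s_ys_v)$. In another, give $y$ the law $q_y(1+\lambda^2\mathbb E[s_v^2]s_ts_y)$. All unspecified mechanisms are uniform.

The two models have the same law on $V\setminus v$. The interventional mean of $s_z$ is identically zero in the first but not in the second. The kernel is therefore not a function of that law, and (ii) is necessary. ∎
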